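\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathrm{T}}

\title{Moreau Envelope ADMM Is Nearly Round-Optimal on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Moreau envelope ADMM (MADM) for minimizing an average of $L$ non-smooth, $\rho_f$-weakly convex functions over a network. With suitable edge weights and constant parameters, MADM reaches $\epsilon$-stationarity in $O(\Gamma G\rho_f\Delta/\epsilon^3)$ communication rounds for small $\epsilon$. Here $\Delta$ is the initial gap, $G$ is a local subgradient bound, and the graph invariant $\Gamma$ is at most the mean distance and at most the square root of the condition number of any weighted Laplacian. The iterates are not assumed to be bounded. We then show that, on every connected graph, no protocol improves this bound by more than a factor $O(\sqrt{\log L})$ in high dimension, even with randomization, unlimited local computation and exponentially long messages. On trees, planar graphs and expanders the two bounds agree up to a constant.
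\end{abstract}

\section{Introduction}
When sensors or devices fit a common model by talking only to their neighbors, the number of communication rounds often determines the running time. The losses in robust phase retrieval and related estimation tasks are weakly convex but not smooth. We ask how many rounds such losses require on a given network, and whether ADMM attains that number.

Several lines of work bear on this question. The distributed subgradient method of \cite{chen} makes the gradient of the Moreau envelope \cite{davis} smaller than $\epsilon$ in roughly $\epsilon^{-4}$ rounds, and $\epsilon^{-4}$ subgradient queries are necessary \cite{lipan}. Rounds can be fewer than queries. The exponent $3$ is familiar from variable smoothing \cite{bohm} and nonconvex-concave minimax problems \cite{thek,wu}, and one expects it, with a spectral network factor, from nesting a convex method such as \cite{lan,scaman} in a proximal point loop. Among multiplier methods, \cite{zhang,zeng} use a relaxed proximal center under additional regularity conditions. The two-level ADMM of \cite{du} needs a coordinator and reaches a neighborhood of a stationary point. Fixed-penalty ADMM is analyzed in \cite{lin} under a subtransversality condition, without which it can fail. The classical lower bounds on rounds \cite{arjevani,scaman} restrict what agents may compute, and use a network chosen to be hard. Bounds for unrestricted protocols such as \cite{tsitsiklis,alistarh} count bits.

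MADM was introduced by Mirzaeifard, Venkategowda, Jung and Werner \cite{madm}. Their Theorem~1 asserts convergence to a stationary point if the iterates are bounded, and it gives no rate. Its parameter conditions are in fact insufficient, as we show in Section~\ref{sec:alg}.

We replace that theorem by two results. Theorem~\ref{thm:up} shows that the same single-loop iteration, with weighted edges and a small relaxation parameter, needs
\[
O\Big(\frac{\rho_f\Delta}{\epsilon^2}\Big(\frac{\Gamma G}{\epsilon}+D\Big)\Big)
\]
rounds, where $D$ is the diameter. It covers every coercive sum of finite weakly convex functions. The invariant $\Gamma$ can be exponentially smaller than the spectral factor, and polynomially smaller in $L$ than $D$. Theorem~\ref{thm:low} shows that on every graph all protocols need $\Omega(\Gamma_1G\rho_f\Delta/\epsilon^3)$ rounds, where $\Gamma_1\le\Gamma\le\sqrt{2\pi\ln L}\,\Gamma_1$. We do not claim the exponent $3$ as new. The contributions are its attainment by MADM, the dependence on the individual network, and a lower bound with no oracle or span restriction.

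\noindent\textit{\textbf{Mathematical Notations}}:
We write $[L]=\{1,\dots,L\}$ and $\mathcal M_f(w;t)=\min_x\{f(x)+\|x-w\|^2/(2t)\}$, with minimizer $\Prox_f(w;t)$. The plain average of $u_1,\dots,u_L$ is $\bar u$. The symbol $\dist$ denotes graph distance for agents and Euclidean distance for vectors.

\section{Problem formulation}
Let $\mathcal G=([L],\mathcal E)$, $L\ge2$, be an undirected graph with neighbor sets $\mathcal N_i$ and diameter $D$. Agent $i$ holds $f_i:\R^N\to\R$, and the goal is to minimize
\[
F(x)=\frac1L\sum_{i=1}^Lf_i(x),\qquad F^\star=\inf F .
\]

\begin{definition}
A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.
\end{definition}

Subdifferentials of such functions obey the sum and maximum rules of convex analysis, and $(v-v')^\T(x-x')\ge-\rho\|x-x'\|^2$ for $v\in\partial f(x)$, $v'\in\partial f(x')$. For $\rho_f$-weakly convex $f_i$ and $X=(x_1,\dots,x_L)$ we measure stationarity and disagreement by
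\[
\mathcal S(x)=\big\|\nabla\mathcal M_F\big(x;\tfrac1{2\rho_f}\big)\big\|,\qquad
\mathcal R(X)=\frac1L\sum_i\big(\mathcal S(x_i)^2+\rho_f^2\|x_i-\bar x\|^2\big).
\]
It is standard that this gradient is $2\rho_f$-Lipschitz and equals $2\rho_f(x-x^+)\in\partial F(x^+)$, where $x^+$ is the proximal point. For $v\in\partial F(p)$, the monotonicity inequality at $p$ and $p^+$ gives $\mathcal S(p)\le2\|v\|$. Hence
\begin{equation}\label{eq:S}
\mathcal S(x)\le2\|v\|+2\rho_f\|x-p\|\qquad\text{for all }x,\ p\text{ and }v\in\partial F(p).
\end{equation}

\begin{definition}
For points $\phi_1,\dots,\phi_L$ of a Euclidean space, let $\spr(\phi)=L^{-2}\sum_{i,j}\|\phi_i-\phi_j\|$. Then $\Gamma$ is the largest value of $\spr(\phi)$ subject to $\|\phi_i-\phi_j\|\le1$ on all edges, and $\Gamma_1$ is the same maximum over real-valued $\phi$.
\end{definition}

These are first-moment versions of the maximum variance unfolding value \cite{sun} and of the spread constant \cite{alon}. The indicator of $\lfloor L/2\rfloor$ agents shows that $\Gamma_1\ge4/9$.

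\section{Weighted Moreau envelope ADMM}\label{sec:alg}
Give each edge a weight $w_e\ge0$ and put $d_i=\sum_{e\ni i}w_e$. With all variables initially zero, iterate
\begin{subequations}\label{eq:alg}
\begin{align}
x_i^{k+1}&=\Prox_{f_i}\Big(\frac1{d_i}\sum_{e\ni i}w_e\big(z_e^k-\lambda_{i,e}^k/\rho_\lambda\big);\frac1{\rho_\lambda d_i}\Big),\\
z_e^{k+1}&=\frac{\sum_{i\in e}(\rho_\lambda x_i^{k+1}+\lambda_{i,e}^k)+\rho_\beta\beta_e^k}{2\rho_\lambda+\rho_\beta},\\
\beta_e^{k+1}&=\beta_e^k+\eta(z_e^{k+1}-\beta_e^k),\\
\lambda_{i,e}^{k+1}&=\lambda_{i,e}^k+\rho_\lambda(x_i^{k+1}-z_e^{k+1}).
\end{align}
\end{subequations}
Each iteration costs one proximal step per agent and one round. For $w_e\equiv1$ this is the iteration of \cite{madm}. Edge weights were used for convex ADMM in \cite{ma}.

\begin{definition}\label{def:adm}
Let $|U|_w^2=\frac1{2L}\sum_{e=\{i,j\}}w_e\|u_i-u_j\|^2$. The weights are $(\gamma,\kappa)$-admissible, with $\kappa\ge1$, if $\sum_id_i=L$, every $d_i\ge1/8$, and $\bar u=0$ implies
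\[
\frac1L\sum_i\|u_i\|\le\gamma|U|_w,\qquad \frac1L\sum_id_i\|u_i\|^2\le\kappa^2|U|_w^2 .
\]
\end{definition}

For such weights, a target $\epsilon$, and $G,\Delta$ as in Assumption~\ref{as:G} below, we set $A=25000$, $\mu=64\rho_f$, $\delta=\epsilon/(4\mu)$, and
\begin{equation}\label{eq:par}
\frac1h=\frac{4G\gamma}\epsilon+2\kappa,\quad \rho_\lambda=\frac\mu h,\quad\rho_\beta=2\mu,\quad\eta=\frac h{16A},\quad K=\Big\lceil\frac{81A\Delta}{\mu h\delta^2}\Big\rceil .
\end{equation}
Then $h\kappa\le1/2$, $G\gamma/\rho_\lambda\le\delta$, and the proximal subproblems are strongly convex. The constants are not optimized.

\begin{remark}
Take one edge of weight $1$, $f_1=f_2=\frac12|x^2-4|$, $\rho_\lambda=2$, $\rho_\beta=\eta=1$, $z^0=\beta^0=0$ and $\lambda^0=(1,-1)$. Then $z^k=\beta^k=0$ and $(x_1^k,x_2^k)=\lambda^k=(-1)^k(1,-1)$ for $k\ge1$. All hypotheses of \cite[Theorem~1]{madm} hold, but the agents never agree. Some change of the parameter conditions is therefore necessary.
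\end{remark}

\section{Convergence proof}
We work under the following assumptions.

\begin{assumption}\label{as:con}
The graph $\mathcal G$ is connected.
\end{assumption}
\begin{assumption}\label{as:wc}
Each $f_i$ is $\rho_f$-weakly convex, with $\rho_f>0$.
\end{assumption}
\begin{assumption}\label{as:G}
We have $F(0)-F^\star\le\Delta$. All subgradients of all $f_i$ have norm at most $G$ on the set $\Omega$ of points within distance $1400\sqrt{L\Delta/\rho_f}$ of $\{F\le F^\star+4\Delta\}$.
\end{assumption}
\begin{remark}
If $F$ is coercive, then $\Omega$ is compact and a finite $G$ exists automatically.
\end{remark}

The obstacle is that the optimal multipliers of the proximal subproblem can jump when its center moves. We therefore track the distance to the whole set of center--solution pairs. A cross term, of the kind used in hypocoercivity \cite{villani}, controls the multipliers, and the Moreau envelope supplies the descent.

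On arrays indexed by the pairs $(i,e)$ with $i\in e$, use the inner product $\langle Y,Y'\rangle=\frac1L\sum_{(i,e)}w_ey_{i,e}^\T y'_{i,e}$, omitting edges of weight zero. Node arrays depend only on $i$, and edge arrays only on $e$. A vector $p\in\R^N$ is identified with a constant array, which has the same norm. Let $P$ be the orthogonal projection onto edge arrays, which averages the two ends of each edge, and let $Q=I-P$. For a node array $U$ we have $\|QU\|=|U|_w$. Moreover, $d_i\ge1/8$ gives, for every $p$,
\begin{equation}\label{eq:cen}
\frac1L\sum_i\|u_i-p\|^2\le8\|U-p\|^2,\qquad\|U-\bar u\|\le4\|U-p\| .
\end{equation}

\begin{lemma}\label{lem:w}
Every connected graph has $(4\Gamma,12D)$-admissible weights.
\end{lemma}
\begin{proof}
We begin with a duality argument in the spirit of \cite{sun}. The vectors $(\|\phi_i-\phi_j\|^2)_{\{i,j\}\in\mathcal E}$ with $\spr(\phi)\ge\Gamma$ form a convex set, as one sees from the maps $(\sqrt t\,\phi,\sqrt{1-t}\,\phi')$. By the definition of $\Gamma$, this set misses $(-\infty,1)^{\mathcal E}$. Separation and homogeneity give a probability distribution $c$ on edges with $\spr(U)^2\le\Gamma^2\E_c\|u_i-u_j\|^2$ for all $U$.

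Let $c'$ be the average of $c$ and the uniform distribution on the edges of a spanning tree. Let $\nu$ be the law of a random endpoint of an edge drawn from $c'$. Fix an agent $o$ and, for each $j$, a path $\Pi_j$ with between $1$ and $D$ edges that contains $j$ and $o$. Let $\tau$ be the law of a uniform edge of $\Pi_j$, where $j\sim\nu$. Put $w=\frac L4(c'+\tau)$. Then $\sum_id_i=L$, $d_i\ge1/8$, and
\[
\E_c\|u_i-u_j\|^2\le16|U|_w^2,\qquad\E_\tau\|u_i-u_j\|^2\le8|U|_w^2 .
\]
Since $\frac1L\sum_i\|u_i-\bar u\|\le\spr(U)$, we may take $\gamma=4\Gamma$. An agent $i$ with law $d_i/L$ can be coupled with $j\sim\nu$ so that $i\in\Pi_j$. Cauchy--Schwarz along $\Pi_j$ gives $\|U-u_o\|^2\le8D^2|U|_w^2$. By \eqref{eq:cen} we may take $\kappa=12D$.
\end{proof}

For an edge array $C$, let $p(C)$ minimize $F(p)+\frac\mu2\|p-C\|^2$ over $p\in\R^N$. This is the proximal point of the weighted mean $\hat C$ of $C$. Thus $p(\cdot)$ has Lipschitz constant $\mu/(\mu-\rho_f)\le\sqrt2$, and $\mu(\hat C-p(C))\in\partial F(p(C))$. Call $(C,T)$ a \emph{reference pair} if $T=p+Y$, where $p=p(C)$ and, for some $v_i\in\partial f_i(p)$ and all node arrays $U$,
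\begin{equation}\label{eq:ref}
PY=h(p-C),\qquad\langle Y,U\rangle=-\frac1{\rho_\lambda L}\sum_iv_i^\T u_i,\qquad\|Y\|\le\delta+\|C-p\| .
\end{equation}

\begin{lemma}\label{lem:ref}
If $p(C)\in\Omega$, there is a reference pair $(C,T)$.
\end{lemma}
\begin{proof}
Choose $v_i\in\partial f_i(p)$ with average $\mu(\hat C-p)$. The functional $U\mapsto-\frac1{\rho_\lambda L}\sum_iv_i^\T u_i-h\langle p-C,U\rangle$ vanishes on constants. Evaluating it at $U-\bar u$ bounds it by $(\delta+h\kappa\|C-p\|)\|QU\|$. It is therefore represented by an array $\Xi=Q\Xi$ with $\|\Xi\|\le\delta+h\kappa\|C-p\|$. Take $Y=h(p-C)+\Xi$.
\end{proof}

Put $C^0=0$, $C^{k+1}=\beta^k$, $p^k=p(C^k)$, $Y^k=\lambda^k/\rho_\lambda$, $T^k=Z^k+Y^k$ and $R^k=X^{k+1}-Z^k$. By \eqref{eq:alg}, there are $v_i^{k+1}\in\partial f_i(x_i^{k+1})$ such that, for all node arrays $U$,
\begin{equation}\label{eq:dyn}
\begin{gathered}
T^{k+1}=T^k+R^k,\qquad C^{k+1}=C^k+\eta(Z^k-C^k),\qquad PY^k=h(Z^k-C^k),\\
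\langle Y^k+R^k,U\rangle=-\frac1{\rho_\lambda L}\sum_i(v_i^{k+1})^\T u_i .
\end{gathered}
\end{equation}
Write $a_k=\|Z^k-p^k\|$, $s_k=\|C^k-p^k\|$, $r_k=\|R^k\|$ and $t_k=\|QY^k\|$. The node array $U^k=\sum_{j=1}^k(X^j-\bar x^j)$ has plain average zero and $QU^k=QY^k$, so $\|U^k\|\le\kappa t_k$. Define
\begin{gather*}
E_k=\inf\big\{\|T^k-T\|^2+A\|C^k-C\|^2:\ (C,T)\text{ is a reference pair}\big\},\\
J_k=\langle T^k-p^k,U^k\rangle,\qquad m_k=\frac{F(p^k)-F^\star}\mu+\frac{s_k^2}2,\qquad V_k=E_k+\frac{12h}AJ_k+4Am_k .
\end{gather*}
Reference pairs exist because $F(p^0)\le F(0)$.

\begin{lemma}\label{lem:basic}
For every $k$ and every reference pair $(C,T)$,
\begin{gather}
\|T^{k+1}-T\|^2\le\|T^k-T\|^2-\tfrac12r_k^2-\tfrac h4a_k^2+2h\|C^k-C\|^2,\label{eq:fej}\\
\|T^k-p^k\|^2\le4(E_k+\delta^2+s_k^2),\qquad V_k\ge\tfrac12E_k+3Am_k-\delta^2 .\label{eq:low}
\end{gather}
\end{lemma}
\begin{proof}
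Let $T=p+Y$ and $B=Z^k-p$. Weak convexity, \eqref{eq:cen}, \eqref{eq:ref} and \eqref{eq:dyn} give
\[
2\langle Y^k-Y+R^k,B+R^k\rangle\le\tfrac h4\|B+R^k\|^2\le\tfrac h2(\|B\|^2+r_k^2).
\]
The left side equals $\|T^{k+1}-T\|^2-\|T^k-T\|^2+r_k^2+2\langle B,Y^k-Y\rangle$. As $B$ is an edge array,
\[
2\langle B,Y^k-Y\rangle=2h\langle B,B-(C^k-C)\rangle\ge h\|B\|^2-h\|C^k-C\|^2 .
\]
Now $\|B\|^2\ge\frac12a_k^2-2\|C^k-C\|^2$ yields \eqref{eq:fej}.

Next, the bound on $\|Y\|$ and the Lipschitz property of $p(\cdot)$ give
\[
\|T^k-p^k\|\le\|T^k-T\|+4\|C^k-C\|+\delta+s_k .
\]
Cauchy--Schwarz proves the first part of \eqref{eq:low}. Since $t_k\le\|T^k-p^k\|$, we have $|J_k|\le\kappa\|T^k-p^k\|^2$. Hence $\frac{12h}A|J_k|\le\frac{24}A(E_k+\delta^2+2m_k)$, which proves the second part.
\end{proof}

\begin{lemma}\label{lem:desc}
If $p^k$ and all $x_i^{k+1}$ lie in $\Omega$, then
$V_{k+1}\le V_k-\frac h{16}(a_k^2+s_k^2+r_k^2-\delta^2)$.
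\end{lemma}
\begin{proof}
Drop the index from $a,s,r,t$, and let $y=\delta+a+s+r$. Since $\|C^{k+1}-C^k\|\le\eta(a+s)$, Young's inequality gives
\[
A\|C^{k+1}-C\|^2\le(A+h)\|C^k-C\|^2+\tfrac h{64}(a^2+s^2).
\]
Add \eqref{eq:fej} and take the infimum:
\begin{equation}\label{eq:E}
E_{k+1}\le\big(1+\tfrac{3h}A\big)E_k-\tfrac12r^2-\tfrac h4a^2+\tfrac h{64}(a^2+s^2).
\end{equation}
We have $\|T^k-p^k\|\le a+t+h(a+s)$. So Lemma~\ref{lem:ref} with $C=C^k$ gives $E_k\le(t+\frac32y)^2\le2t^2+\frac92y^2$.

Testing \eqref{eq:dyn} with $U^k$ gives $\langle Y^k+R^k,U^k\rangle\le\delta t$. Also $\langle Y^k,U^k\rangle\ge t^2-h\kappa(a+s)t$. Furthermore,
\[
\|p^{k+1}-p^k\|\le2\eta(a+s),\qquad\|T^{k+1}-p^{k+1}\|\le t+2y,\qquad\|U^{k+1}-U^k\|\le4y,
\]
the last by \eqref{eq:cen}. As $(h+2\eta)\kappa\le1$, we obtain
\begin{align*}
J_{k+1}-J_k&=\langle R^k-p^{k+1}+p^k,U^k\rangle+\langle T^{k+1}-p^{k+1},U^{k+1}-U^k\rangle\\
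&\le-t^2+yt+4y(t+2y)\le-\tfrac12t^2+\tfrac{41}2y^2 .
\end{align*}
Consequently
\begin{equation}\label{eq:J}
\tfrac{3h}A\big(E_k+4J_{k+1}-4J_k\big)\le\tfrac{261h}Ay^2\le\tfrac{3h}{64}(\delta^2+a^2+s^2+r^2).
\end{equation}
Finally, use $p^k$ as a competitor in the problem defining $p^{k+1}$. Since $\|C^{k+1}-p^k\|^2\le(1-\eta)s^2+\eta a^2$, this gives $4A(m_{k+1}-m_k)\le\frac h8(a^2-s^2)$. Adding \eqref{eq:E} and \eqref{eq:J} completes the proof.
\end{proof}

\begin{theorem}\label{thm:up}
Let Assumptions \ref{as:con}--\ref{as:G} hold, and let $0<\epsilon\le\sqrt{\rho_f\Delta}$. With admissible weights and the parameters \eqref{eq:par}, the points $x_i^k$, $k\in[K]$, lie in $\Omega$, and
\[
\frac1K\sum_{k=1}^K\mathcal R(X^k)\le\epsilon^2 .
\]
With the weights of Lemma~\ref{lem:w}, which depend only on the graph,
\[
K=O\Big(\frac{\Gamma G\rho_f\Delta}{\epsilon^3}+\frac{D\rho_f\Delta}{\epsilon^2}\Big),
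\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\Delta'=\Delta/\mu$, so that $\delta^2\le\Delta'$. We have $m_0\le\Delta'$, $J_0=0$ and $E_0\le(2s_0+\delta)^2\le18\Delta'$. Thus $V_0+\delta^2\le5A\Delta'$. If Lemma~\ref{lem:desc} applies at all steps before $k$, then by \eqref{eq:low}
\begin{equation}\label{eq:sum}
\frac h{16}\sum_{j<k}(a_j^2+s_j^2+r_j^2)+\frac12E_k+3Am_k\le5A\Delta'+\frac{kh\delta^2}{16}.
\end{equation}
For $k<K$ the right side is at most $12A\Delta'$. Then $F(p^k)\le F^\star+4\Delta$, $s_k^2\le8\Delta'$ and $E_k\le24A\Delta'$. By \eqref{eq:low},
\[
\varrho:=\|T^k-p^k\|+\delta+s_k\le10\sqrt{A\Delta'} .
\]
The identity $P(T^k-p^k)=(1+h)(Z^k-p^k)-h(C^k-p^k)$ gives $a_k\le\varrho$. Lemma~\ref{lem:ref} and \eqref{eq:fej} with $C=C^k$ give $r_k\le\sqrt2\varrho$. Hence
\[
\|x_i^{k+1}-p^k\|\le\sqrt{8L}\,(a_k+r_k)\le1400\sqrt{L\Delta/\rho_f}.
\]
So Lemma~\ref{lem:desc} applies at step $k$. By induction, \eqref{eq:sum} holds for $k=K$, and the average of $a_k^2+s_k^2+r_k^2$ over $k<K$ is at most $2\delta^2$. Since $\partial F(p^k)$ contains a vector of norm at most $\mu s_k$, \eqref{eq:S} and \eqref{eq:cen} give
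\[
\mathcal R(X^{k+1})\le8\mu^2s_k^2+72\rho_f^2(a_k+r_k)^2\le8\mu^2(a_k^2+s_k^2+r_k^2).
\]
The claim follows from $16\mu^2\delta^2=\epsilon^2$.
\end{proof}

\begin{corollary}
Let Assumptions \ref{as:con} and \ref{as:wc} hold, and let $F$ be coercive. Run the method with targets $2^{-j}\sqrt{\rho_f\Delta}$, $j\ge1$, and let $\hat X_j$ be a uniformly chosen iterate of run $j$. Then $(\hat X_j)$ is bounded, and almost surely each of its cluster points has the form $(x,\dots,x)$ with $0\in\partial F(x)$.
\end{corollary}
\begin{proof}
The set $\Omega$ is compact, $\sum_j\E\mathcal R(\hat X_j)<\infty$, and $\mathcal R$ is continuous.
\end{proof}

\section{Optimality proof}
In a \emph{protocol}, agent $i$ knows the graph, all parameters and the whole function $f_i$. It has unlimited computing power and access to shared randomness. In each round it sends a bit string to each neighbor, and at the end it outputs a point $\hat x_i$. The protocol is \emph{$\epsilon$-accurate} if $\E\mathcal R(\hat X)\le\epsilon^2$ whenever the $f_i$ are $\rho_f$-weakly convex and globally $G$-Lipschitz and $F(0)-F^\star\le\Delta$.

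\begin{remark}
On this class, the size of the first $K$ iterates of \eqref{eq:alg} and their Lipschitz dependence on the transmitted vectors are bounded independently of $N$. Running MADM with target $\epsilon/2$, rounding its messages and returning a random iterate therefore gives an $\epsilon$-accurate protocol. For fixed graph and parameters, its messages have $O(N\log N)$ bits.
\end{remark}

We split a chain of constraints among distant agents, as in \cite{arjevani,scaman}, and arrange stages that activate one another, as in \cite{carmon,lipan}. To defeat arbitrary protocols, each agent's part of the chain is hidden among exponentially many decoys. This device is related to pointer chasing \cite{nisan} and to its set-intersection version \cite{assadi}. Auxiliary symbols are defined afresh in this section.

\subsection{The hidden chain}
\emph{Groups.} Let the real map $\phi$ attain $\Gamma_1$ and have median zero. After a possible change of sign, $\frac1L\sum_i\max\{\phi_i,0\}\ge\Gamma_1/4$. The set $\mathcal B=\{i:\phi_i\le0\}$ contains at least half of the agents, and $\dist(i,\mathcal B)\ge\phi_i$. For $l=1,2,4,\dots$ let $\mathcal A_l=\{i:l\le\dist(i,\mathcal B)<2l\}$. Retain the nonempty $\mathcal A_l$ with $\log_2l$ even, or those with $\log_2l$ odd, so that
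\[
W:=\frac1L\sum_{l\text{ retained}}l\,|\mathcal A_l|\ge\Gamma_1/16 .
\]
The \emph{groups} are $\mathcal B$ and the retained $\mathcal A_l$. The group $\mathcal A_l$ is at distance at least $l/2$ from every other group.

\emph{Blocks.} Fix an integer $S\ge1$ and a power of two $m\ge4D$. The \emph{sites} are the pairs $(t,c)$ with $t\in\{0,\dots,Sm\}$ and $c\in\{0,1\}$. Let $M$ be their number. Each agent partitions the sites into \emph{blocks}:
\begin{itemize}
\item agents in $\mathcal B$ use the rungs $\{(t,0),(t,1)\}$;
\item agents in $\mathcal A_l$ use the sets $\{(t,c_k):(k-1)l\le t<(k+1)l\}$, $k\ge0$, where $c_k=1$ for even $k$ and $c_k=0$ for odd $k$;
\item all other agents use singletons.
\end{itemize}

\emph{Lists.} Let $\Sigma$ be a large alphabet, $n=\lfloor|\Sigma|^{1/3}\rfloor$ and $b=\lceil\sqrt n\rceil$. Each site $v$ has a label $\pi(v)\in\Sigma$. The label $\pi(0,1)$ is fixed and public, and the others are independent and uniform. For each of its blocks $B$, agent $i$ receives a list of $n$ rows from $\Sigma^B$. The \emph{planted} row equals $\pi|_B$ and has an independent uniform position $I_{i,B}$, which is not revealed. The other rows, the \emph{decoys}, are independent and uniform. The lists are \emph{collision-free} if, at each site, all decoy labels differ from one another and from the true label. This fails with probability at most $M(Ln+1)^2/|\Sigma|$, which tends to zero.

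\begin{lemma}\label{lem:hide}
Fix $K\le Sm/16$. Suppose that each agent sees only its lists and sends at most $b$ bits in total per round, for $K$ rounds. The probability that some agent then guesses $\pi(Sm,1)$ tends to zero as $|\Sigma|\to\infty$, uniformly over protocols.
\end{lemma}
\begin{proof}
Fix the protocol's randomness. We may assume that each agent sends one $b$-bit message to all its neighbors, and that its guess is its message in round $K+1$.

\emph{Step 1: reachable sites.} Put $\K_i(0)=\{(0,1)\}$. Let $\K_i(k)$ be the union of the blocks of $i$ that meet $\K_j(k-1)$ for some $j\in\mathcal N_i\cup\{i\}$. It contains all these sets $\K_j(k-1)$. A site of $\K_i(K+1)$ is reached from $(0,1)$ by following a walk of at most $K$ edges and moving inside a block of each visited agent. Delete visits to agents outside the groups, and merge consecutive visits to the same group. A visit to $\mathcal B$ does not change $t$. A visit to $\mathcal A_l$ changes $t$ by less than $2l$ and, unless it comes first, follows a journey of at least $l/2$ edges. Thus $t\le2D+4K<Sm$, and $(Sm,1)\notin\K_i(K+1)$.

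\emph{Step 2: an ideal process.} Let $\PP_i$ be the uniform distribution on all possible inputs of agent $i$. Given $(\pi,I)$, let $Z_i$ be the event that row $I_{i,B}$ equals $\pi|_B$ for every block $B$ of $i$. Let $Z_{i,k}$ require this only for $B\subseteq\K_i(k)$. Let $R_{i,k}$ be the set of inputs on which $i$, given the messages it received, would have sent its recorded messages before round $k$.

Given $(\pi,I)$, the inputs are independent, and conditioning on earlier messages restricts each input separately. So the real transcript can be generated message by message, drawing message $(i,k)$ from its law under $\PP_i(\cdot\mid R_{i,k}\cap Z_i)$. The \emph{ideal} process uses $\PP_i(\cdot\mid R_{i,k}\cap Z_{i,k})$ instead. Both send a default message if the conditioning event is empty.

By induction, the ideal message $(i,k)$ and all earlier messages seen by $i$ depend only on sampling randomness, on the labels in $\K_i(k)$, and on the positions $I_{j,B}$ with $B\subseteq\K_i(k)$. By Step 1, each ideal guess succeeds with probability at most $1/|\Sigma|$. Moreover, given all these data, the pairs $(I_{i,B},\pi|_B)$ for the remaining blocks $B$ of $i$ are independent and uniform.

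\emph{Step 3: one message.} Let $\Lambda=2L(K+1)b+M\log_2|\Sigma|$. Call step $(i,k)$ \emph{good} if $R=R_{i,k}\cap Z_{i,k}$ satisfies $\PP_i(R)\ge2^{-\Lambda}$. At a good step, draw an input $T\sim\PP_i(\cdot\mid R)$, with next message $Y$. Let $I'$ consist of independent uniform positions for the remaining blocks, and let $T[I']$ be the selected rows.

The relative entropy of $T$ given $Y$, with respect to $\PP_i$, is on average at most $\Lambda+b$ bits. The $n$ cyclic shifts of $I'$ select disjoint rows. Relative entropy with respect to a product measure is superadditive, so that of $T[I']$ given $(Y,I')$ is on average at most $(\Lambda+b)/n$. By Pinsker's inequality, the law of $((I',T[I']),Y)$ is within total variation $\alpha=\sqrt{(\Lambda+b)/n}$ of the product of the uniform law and the law of $Y$. Replacing its first marginal by the uniform law, while keeping the conditional law of $Y$, costs at most another $\alpha$. This conditional law is the real message law, and the law of $Y$ is the ideal one. By the last sentence of Step 2, their distance at a good step has conditional expectation at most $2\alpha$ under the ideal process.

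\emph{Step 4: coupling.} Given $(\pi,I)$, a real transcript in which step $(i,k)$ is not good has probability at most $\PP_i(R_{i,k}\mid Z_i)\le2^{-\Lambda}|\Sigma|^M$. There are at most $2^{L(K+1)b}$ transcripts, so all real steps are good except with probability $2^{-b}$. Couple the two processes optimally at each step until they first differ. They differ with probability at most $2^{-b}+2L(K+1)\alpha$, and $\alpha=O(n^{-1/4})$.
\end{proof}

\subsection{The objective functions}
Stage $s\in[S]$ has a \emph{light slot} of weight $1$ at each site with $(s-1)m\le t<sm$. It also has two \emph{heavy slots} of weight $\sqrt m$: its entry at $((s-1)m,1)$ and its exit at $(sm,1)$. The squared weights in a stage sum to $4m$. Give each slot its own $n_0=\lfloor N/(S(2m+2))\rfloor$ coordinates of $x\in\R^N$. Denote the heavy components by $x_s^{\rm in}$ and $x_s^{\rm out}$.

For $0<\vartheta\le1/4$, take $|\Sigma|=\lfloor e^{\vartheta^2n_0/4}\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_\alpha\in\R^{n_0}$, $\alpha\in\Sigma$, with $|u_\alpha^\T u_{\alpha'}|\le\vartheta$ for $\alpha\ne\alpha'$. Below, $o(1)$ tends to zero with $\vartheta$, uniformly in $N$, the lists and the points considered, when the other parameters are fixed.

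A \emph{cell} of agent $i$ is the set of all slots of one stage that lie in one of its blocks. A nonempty cell and a row of that block's list define an \emph{atom}: in each slot of the cell put its weight times $u_\alpha$, where $\alpha$ is the row's label at that site, put zero elsewhere, and normalize to unit length. Let the columns of $\Phi_i$ be the atoms of agent $i$, and set
\[
h_i(x)=\min_{c\ge0}\big\{\|x-\Phi_ic\|+\sqrt\vartheta\,\|c\|_1\big\}.
\]
Define $h_i'$ in the same way, with single slots in place of cells. These functions are nonnegative, convex, positively homogeneous and $1$-Lipschitz. Put $H=\frac1L\sum_i(h_i+6h_i')$.

Let $\U$ be the space of vectors that vanish outside the slots and whose component in each slot is a scalar times its weight times the vector of its true label. These scalars form the \emph{profile}. Let $\U^+$, $\U_i$ and $\U_*$ consist of the vectors whose profile is, respectively, nonnegative, constant on each cell of $i$, and constant on each stage. Using only planted atoms shows that
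\begin{equation}\label{eq:small}
h_i'(y)\le o(1)\|y\|\quad\text{on }\U^+,\qquad H(y)\le o(1)\|y\|\quad\text{on }\U^+\cap\U_* .
\end{equation}

\begin{lemma}\label{lem:pen}
For collision-free lists, all $x\in\R^N$ and all $y\in\U$,
\[
\frac1L\sum_ih_i'(x)\ge\frac13\dist(x,\U^+),\qquad\frac1L\sum_ih_i(y)\ge\frac W{12m}\dist(y,\U_*).
\]
\end{lemma}
\begin{proof}
Let $c_i$ attain $h_i(x)$, and let $e_i$ be the decoy part of $\Phi_ic_i$. A decoy atom has inner product at most $\vartheta$ in absolute value with each planted atom and with each atom of another agent. So, for $j\ne i$,
\[
\|e_i\|^2\le\|e_i\|\,\|\Phi_ic_i-\Phi_jc_j\|+\vartheta(\|c_i\|_1+\|c_j\|_1)^2 .
\]
This implies $\|e_i\|\le h_i(x)+h_j(x)$, and hence $\dist(x,\U_i)\le2h_i(x)+h_j(x)$. Summing with $j=i+1$ modulo $L$ gives
\begin{equation}\label{eq:three}
\sum_i\dist(x,\U_i)\le3\sum_ih_i(x).
\end{equation}
The same argument for $h_i'$ proves the first claim.

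Now let $i\in\mathcal A_l$, $j\in\mathcal B$ and $r=\dist(y,\U_i)+\dist(y,\U_j)$. Let $y'$ be the projection of $y$ onto $\U_i$. Stage $s$ contains $m/l+1$ cells of $i$, on which the profile of $y'$ takes values $a_{s,0},\dots,a_{s,m/l}$. Consecutive cells are joined by $l$ rungs of light slots. Thus
\[
r^2\ge\dist(y',\U_j)^2\ge\frac l2\sum_{s,k}(a_{s,k+1}-a_{s,k})^2 .
\]
By Cauchy--Schwarz, $\dist(y',\U_*)^2\le4m\sum_s\max_k(a_{s,k}-a_{s,0})^2\le8(m/l)^2r^2$. Hence $r\ge\frac l{4m}\dist(y,\U_*)$. Since $|\mathcal B|\ge L/2$, the agents of the retained $\mathcal A_l$ can be given distinct partners in $\mathcal B$. Sum over these pairs and apply \eqref{eq:three}.
\end{proof}

The non-convex part is common to all agents. Let $\sigma(z)=z/\sqrt{1+\|z\|^2}$, $x_0^{\rm out}=u_{\pi(0,1)}$ and $q_s=1+\sum_{t=s}^S\|x_t^{\rm in}\|^2$. Define
\[
\psi_s(x)=-4s-q_s^{3/4}-\sigma(x_{s-1}^{\rm out})^\T\sigma(x_s^{\rm in})\quad(s\in[S]),\qquad\psi_{S+1}=-4S-5,\qquad\Psi=\max_s\psi_s .
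\]
The first two derivatives of $\sigma$ have norms at most $1$ and $6$, and the Hessian of $q_s^{3/4}$ has norm at most $3/2$. So each $\nabla\psi_s$ is $9$-Lipschitz. If $s$ is active at $x$, then $\psi_s\ge\psi_{S+1}$ gives $q_s^{3/4}\le6S$, and therefore
\begin{equation}\label{eq:act}
\|\nabla\psi_s(x)\|\le\tfrac32q_s^{1/4}+\sqrt2\le5S^{1/3},\qquad x^\T\nabla\psi_s(x)\ge-\tfrac32q_s^{3/4}-1\ge-10S .
\end{equation}
With $\epsilon_0=1/200$ and $g\ge\max\{12S^{1/3},m/W\}$, put
\[
\tilde f_i=g(h_i+6h_i')+\Psi+2\epsilon_0\|\cdot\|,\qquad\tilde F=\frac1L\sum_i\tilde f_i .
\]
The function $\tilde f_i$ is determined by the lists of agent $i$. For all lists, it is $9$-weakly convex and $8g$-Lipschitz, and $\tilde F(0)-\inf\tilde F\le4S$.

\begin{lemma}\label{lem:stat}
Let the lists be collision-free and let $\vartheta$ be small enough. If $\dist(0,\partial\tilde F(x))\le\epsilon_0$, then $\|x_S^{\rm out}-a\,u_{\pi(Sm,1)}\|=o(1)$ for some $a\ge1$.
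\end{lemma}
\begin{proof}
There are $\xi\in\partial H(x)$, a subgradient $\zeta$ of the norm at $x$, and a convex combination $\psi=\sum_s\theta_s\psi_s$ of active pieces such that $\|g\xi+\nabla\psi(x)+2\epsilon_0\zeta\|\le\epsilon_0$. Homogeneity gives $\xi^\T x=H(x)\ge0$ and $\xi^\T z\le H(z)$ for all $z$. Taking the inner product with $x$ and using \eqref{eq:act} gives $\|x\|\le10S/\epsilon_0$. Also $\|g\xi+\nabla\psi(x)\|\le3\epsilon_0$, so $\|\xi\|\le1/2$.

\emph{Step 1: $x$ is close to $\U^+$.} Let $y$ be the projection of $x$ onto $\U^+$. The $h_i$ are $1$-Lipschitz, so \eqref{eq:small} and Lemma~\ref{lem:pen} give
\[
\tfrac12\|x-y\|\ge\xi^\T(x-y)\ge H(x)-H(y)\ge\|x-y\|-o(1).
\]
Thus $\|x-y\|=o(1)$ and $\|g\xi+\nabla\psi(y)\|\le4\epsilon_0$.

\emph{Step 2: $y$ is close to $\U_*$.} The exit of one stage and the entry of the next have the same label. Hence $-\nabla\psi(y)$ lies in $\U^+$ and is supported on heavy slots. Each heavy slot carries a quarter of the squared weight of its stage. So the projection $z$ of $-\nabla\psi(y)$ onto $\U_*$ lies in $\U^+$ and satisfies $\|z\|\ge\frac12\|\nabla\psi(y)\|$. By \eqref{eq:small},
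\[
\|z\|^2=-z^\T\nabla\psi(y)\le gH(z)+4\epsilon_0\|z\|\le(4\epsilon_0+o(1))\|z\| .
\]
Therefore $\|\nabla\psi(y)\|\le9\epsilon_0$ and $g\|\xi\|\le13\epsilon_0$. Let $y_*\in\U^+$ be the projection of $y$ onto $\U_*$. Lemma~\ref{lem:pen} and $gW\ge m$ give
\[
13\epsilon_0\|x-y_*\|\ge gH(x)-gH(y_*)\ge\tfrac1{12}\|y-y_*\|-o(1).
\]
As $13\epsilon_0<1/12$, we get $\|x-y_*\|=o(1)$ and $\|\nabla\psi(y_*)\|\le10\epsilon_0=1/20$.

\emph{Step 3: the last stage is reached.} Evaluate everything at $y_*$. Let $a_s$ be the common norm of the two heavy components of stage $s$, with $a_0=1$. If $s\ge2$ and $\theta_s>0$, then $\psi_{s-1}\le\psi_s+1$, because $s$ is active at the nearby point $x$. The terms $\sigma^\T\sigma$ lie in $[0,1]$, so $q_{s-1}^{3/4}\ge q_s^{3/4}+2$. Hence $a_{s-1}\ge1$ whenever $\theta_s>0$. It remains to show that $\theta_{S+1}>0$.

Suppose not. The entry component of $\nabla\psi(y_*)$ in stage $t$ has norm
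\[
v_t=\frac32a_t\sum_{s\le t}\theta_sq_s^{-1/4}+\frac{\theta_ta_{t-1}}{(1+a_{t-1}^2)^{1/2}(1+a_t^2)^{3/2}} .
\]
We have $\sum_ta_t^2q_t^{-3/2}\le\int_1^\infty q^{-3/2}dq=2$, and $q_t\le q_s$ for $t\ge s$. Thus
\[
\sqrt2\,\|v\|\ge\sum_tv_ta_tq_t^{-3/4}\ge\frac32\sum_s\theta_s\Big(1-\frac1{q_s}\Big)\ge\frac34\sum_{s:\,q_s\ge2}\theta_s .
\]
Only the largest index $s$ with $\theta_s>0$ can have $q_s<2$. In that case $a_s<1\le a_{s-1}$, so $\theta_s\le4v_s$. Hence $1=\sum_s\theta_s\le6\|v\|\le6/20$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. For every connected graph, all $G,\rho_f,\Delta>0$, and all
\[
0<\epsilon\le c\min\big\{G/D,\ \sqrt{\rho_f\Delta},\ G^3/(\rho_f\Delta)\big\},
\]
there are $c'>0$ and $N_0$ such that, in every dimension $N\ge N_0$, every $\epsilon$-accurate protocol with messages of at most $2^{c'N}$ bits uses at least
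\[
c\,\Gamma_1G\rho_f\Delta/\epsilon^3
\]
rounds.
\end{theorem}
\begin{proof}
Put $\nu=400\epsilon$, $g=G/(8\nu)$ and $S=\lfloor\rho_f\Delta/(36\nu^2)\rfloor$. Let $m$ be the largest power of two not exceeding $gW$. For small $c$, the three bounds on $\epsilon$ give $m\ge4D$, $S\ge1$ and $g\ge12S^{1/3}$. The functions
\[
f_i(x)=\frac{9\nu^2}{\rho_f}\,\tilde f_i\Big(\frac{\rho_fx}{9\nu}\Big)
\]
are $\rho_f$-weakly convex and $G$-Lipschitz, and $F(0)-F^\star\le\Delta$. Fix $\vartheta$ so that the error in Lemma~\ref{lem:stat} is at most $1/8$. Then $|\Sigma|$ and $b$ grow exponentially in $N$, so Lemma~\ref{lem:hide} covers messages of $2^{c'N}$ bits for some $c'>0$.

Suppose that the lists are collision-free and $\mathcal S(\hat x_i)\le2\epsilon$. The proximal point of $\hat x_i$ then has a subgradient of norm at most $2\epsilon$. After rescaling, it satisfies the hypothesis of Lemma~\ref{lem:stat} and is within $1/3600$ of the output. So the last exit component of the rescaled output is within $1/4$ of $a\,u_{\pi(Sm,1)}$ for some $a\ge1$. Agent $i$ recovers $\pi(Sm,1)$ by maximizing the inner product of this component with $u_\alpha$.

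If the protocol uses at most $Sm/16$ rounds and $N$ is large, Lemma~\ref{lem:hide} therefore shows that, with probability at least $1/2$, every agent has $\mathcal S(\hat x_i)>2\epsilon$. Some instance then has $\E\mathcal R(\hat X)\ge2\epsilon^2$, a contradiction. Finally, $S\ge\rho_f\Delta/(72\nu^2)$ and $m\ge G\Gamma_1/(256\nu)$.
\end{proof}

\section{Results for specific networks}
We report no simulations, and instead evaluate the two bounds. Let $\bar D=L^{-2}\sum_{i,j}\dist(i,j)$ be the mean distance. Let $\chi=\lambda_{\max}/\lambda_2$ be the condition number of any Laplacian of $\mathcal G$ with edge weights $c_e\ge0$ and $\lambda_2>0$.

\begin{lemma}\label{lem:cmp}
We have $\Gamma_1\le\Gamma\le\min\{\bar D,\sqrt\chi,\sqrt{2\pi\ln L}\,\Gamma_1\}$. On a tree, $\Gamma_1\ge\bar D/4$.
\end{lemma}
\begin{proof}
The bounds $\Gamma_1\le\Gamma\le\bar D$ are immediate. Let $\phi$ attain $\Gamma$. The Laplacian has trace $2\sum_ec_e$, so
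\[
\Gamma^2\le\frac2L\sum_i\|\phi_i-\bar\phi\|^2\le\frac{2\sum_ec_e}{L\lambda_2}\le\chi .
\]
For a standard Gaussian vector $\xi$,
\[
\sqrt{2/\pi}\,\Gamma=\E\spr(\xi^\T\phi)\le\Gamma_1\E\max_{\{i,j\}\in\mathcal E}|\xi^\T(\phi_i-\phi_j)|\le2\sqrt{\ln L}\,\Gamma_1 .
\]
On a tree, choose $o$ so that every component of $\mathcal G-o$ has at most $L/2$ agents. Put $\phi_i=\pm\dist(i,o)$, with an independent random sign for each component. Then $\E\spr(\phi)\ge\frac1{2L}\sum_i\dist(i,o)\ge\bar D/4$.
\end{proof}

Rabinovich \cite{rabinovich} proved that every planar graph metric has a non-expanding map into the line that preserves an absolute fraction of the mean distance. In our notation, $\Gamma_1=\Omega(\bar D)$ for planar graphs. Combining this with Lemma~\ref{lem:cmp} and the two theorems gives the following.

\begin{corollary}
In the regime of Theorem~\ref{thm:low}, weighted MADM is optimal among all protocols within a factor $O(\sqrt{\log L})$ on every connected graph. The optimal number of rounds is $\Theta(\bar DG\rho_f\Delta/\epsilon^3)$ on every planar graph, including every tree, and $\Theta(G\rho_f\Delta/\epsilon^3)$ on graphs with $\chi=O(1)$. MADM attains both.
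\end{corollary}

On a complete binary tree, $\Gamma=\Theta(\log L)$. By contrast, the test vector equal to $\pm1$ on the two subtrees of the root shows that $\sqrt\chi\ge\sqrt{L-1}$ for all weights. On a star with one pendant path of length $\lfloor\sqrt L\rfloor$, we have $\Gamma=O(1)$ and $D\ge\lfloor\sqrt L\rfloor$. Thus neither the spectral gap nor the diameter describes the complexity of a given network.

\section{Conclusions}
With weighted edges and a slowly moving proximal center, MADM finds approximately stationary points of non-smooth weakly convex sums without any boundedness assumption on its iterates. Its round complexity is optimal up to a constant on planar graphs and expanders, and up to $O(\sqrt{\log L})$ on all networks, even against protocols with unlimited local computation. The parameters depend on the target accuracy, and we do not claim that a single run converges to a point. The lower bound needs a large dimension. Whether the factor $\sqrt{\log L}$ can be removed on general graphs remains open.

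\begin{thebibliography}{99}
\bibitem{chen} S. Chen, A. Garcia, and S. Shahrampour, ``On distributed nonconvex optimization: Projected subgradient method for weakly convex problems in networks,'' \emph{IEEE Trans. Automat. Contr.}, vol.~67, no.~2, pp.~662--675, 2022.
\bibitem{davis} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, 2019.
\bibitem{lipan} J. Li and S. Pan, ``Optimal oracle complexity for weakly convex optimization,'' arXiv:2608.03246, 2026.
\bibitem{bohm} A. B\"ohm and S. J. Wright, ``Variable smoothing for weakly convex composite functions,'' \emph{J. Optim. Theory Appl.}, vol.~188, 2021.
\bibitem{thek} K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, ``Efficient algorithms for smooth minimax optimization,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{wu} Q. Wu, Z. Gu, and J. Yang, ``Lower bounds for nonconvex-concave minimax optimization,'' arXiv:2609.14233, 2026.
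\bibitem{lan} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol.~180, 2020.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{zhang} J. Zhang and Z.-Q. Luo, ``A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{zeng} J. Zeng, W. Yin, and D.-X. Zhou, ``Moreau envelope augmented Lagrangian method for nonconvex optimization with linear constraints,'' \emph{J. Sci. Comput.}, vol.~91, 2022.
\bibitem{du} X. Du, S. Wu, K. H. Johansson, and A. I. Rikos, ``CADMM-Prox: A bi-level consensus ADMM for non-smooth non-convex distributed consensus optimization,'' arXiv:2607.17495, 2026.
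\bibitem{lin} H. Lin, J. Yang, S. Chen, and S. Ma, ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{tsitsiklis} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{alistarh} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{madm} R. Mirzaeifard, N. K. D. Venkategowda, A. Jung, and S. Werner, ``Moreau envelope ADMM for decentralized weakly convex optimization,'' arXiv:2308.16752, 2023.
\bibitem{sun} J. Sun, S. Boyd, L. Xiao, and P. Diaconis, ``The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem,'' \emph{SIAM Rev.}, vol.~48, 2006.
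\bibitem{alon} N. Alon, R. Boppana, and J. Spencer, ``An asymptotic isoperimetric inequality,'' \emph{Geom. Funct. Anal.}, vol.~8, 1998.
\bibitem{ma} M. Ma, B. Li, and G. B. Giannakis, ``Tight linear convergence rate of ADMM for decentralized optimization,'' arXiv:1905.10456, 2019.
\bibitem{villani} C. Villani, ``Hypocoercivity,'' \emph{Mem. Amer. Math. Soc.}, vol.~202, 2009.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{nisan} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
\bibitem{assadi} S. Assadi, Y. Chen, and S. Khanna, ``Polynomial pass lower bounds for graph streaming algorithms,'' in \emph{Proc. STOC}, 2019.
\bibitem{rabinovich} Y. Rabinovich, ``On average distortion of embedding metrics into the line,'' \emph{Discrete Comput. Geom.}, vol.~39, 2008.
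\end{thebibliography}
\end{document}
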